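# Feedback Composition and the Price of Fast Information Spreading in Synchronous Anonymous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aggregate computing assembles distributed services from a few self-stabilizing blocks. This paper studies their stability in feedback and the trade-off between their speed and resilience, for deterministic, synchronous, anonymous devices on a fixed connected undirected graph of diameter $\Delta$. We give a parameter-free wrapper for any program that settles in bounded time under frozen inputs. After start-up, and apart from $O(\Delta\log\Delta)$ rounds in the entire run, the wrapped program acts as its static map with a delay common to all nodes. A memoryless feedback loop around it therefore converges from every state if and only if the static iteration does. We also give a spreading block for monotone Lipschitz path costs that, given a common round counter, removes underestimates at every node in the fewest rounds possible. In distance estimation it amplifies logarithmic errors by at most three, and no block free of the rising value problem has a smaller uniform gain. Together the constructions yield a small gain theorem for distance blocks with the optimal threshold, one, on every graph. The number of stored copies grows logarithmically with time unless a loose bound on the network size is known.

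## I. Introduction

Open systems such as smart cities and edge networks must be programmed without knowing the network on which they will run. Aggregate computing [2] does this with three kinds of blocks: $G$-blocks spread information, $C$-blocks collect it, and $T$-blocks hold it temporarily. Cascades of these blocks are self-stabilizing [3]. That guarantee applies only once inputs stop changing, so it covers neither noise nor feedback. Controlling the dynamics of compositions is among the foundational problems listed in [4].

Mo, Dasgupta and Beal [1] identify stability conditions for feedback compositions as their long term goal, and analyze a general $G$-block as a step toward it. Its simplest case, the Adaptive Bellman-Ford algorithm (ABF) [5], is robust but has the *rising value problem*: an underestimate may grow by only one short edge per round. The block of [1] raises estimates quickly outside a dead zone. That zone must be tuned to the noise level and the diameter, and widening it restores the slow rise.

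Later work covers asynchronous ABF, with a convergence bound still inversely proportional to the shortest edge [6], and applies small gain arguments within a single ABF block [7]. Particular loops, such as leader election, have been analyzed individually [8], and faster gradients have been designed [9]. General transformers make terminating algorithms self-stabilizing [10], [11], the latter in time linear in the diameter and the running time. Their guarantees, too, concern constant inputs.

This paper addresses both feedback and the trade-off in the setting of [1]: synchronous rounds, a fixed undirected graph, and no identifiers or randomness. There are four results.

1. *Feedback reduces to statics.* A wrapper called the *governor* turns any program with bounded settling time into a delayed copy of its static map, outside a bounded number of rounds (Theorem 1). A memoryless loop around it converges globally if and only if the static iteration does (Theorem 2). No continuity is needed, so $C$-blocks are covered.
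2. *Underestimates can be removed in optimal time at every node.* For monotone Lipschitz path costs, and given a common round counter, the *hedged block* achieves this while keeping errors proportional to the perturbation (Theorem 3). Combined with the governor, it recovers the ultimate bound of [1] without tuning (Theorem 4).
3. *Speed costs exactly a factor of three.* For distances with errors measured logarithmically, ABF has gain one. The least uniform gain of a block without the rising value problem is three, whatever its memory or message size (Theorem 5).
4. *The static small gain condition suffices.* Loops of combined distance blocks are stable on every graph when the loop gain is below one. For fast blocks that forget their initial state, no threshold above $1/3$ is possible (Theorem 6).

Several ingredients are known. Running copies with doubling horizons and using the smallest successful one comes from [12], where nodes have identifiers and a diameter bound. Staggered restarts of known duration appear in [13], and local checking in [14]. Our lower bound uses the symmetry argument of [15], and testing a gain condition against time-varying interconnections follows [16]. The new mechanisms are a persistent pattern that certifies a horizon to be too short, and the inflation of old results by the input change observed since they were computed.

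Section II gives the algorithms and assumptions. Section III analyzes the governor and Section IV the hedged block. Section V proves the lower bound and Section VI the small gain theorem. Section VII discusses design choices and limitations, and Section VIII concludes.

## II. Algorithms

### A. Definitions and assumptions

The graph is connected and undirected, with $N\ge2$ nodes, neighbor sets $\mathcal N(i)$, hop distance $\operatorname{dist}$, and hop diameter $\Delta$. The distance to the empty set is infinite.

A *block* is a deterministic rule shared by all nodes. In round $t>t_0$, node $i$ computes its state from $t$, its input $u_i(t)$, its previous state, and messages determined by its neighbors' previous states. It tells its edges apart by local numbers. Its output $y_i(t)$ is a function of its state. The initial time $t_0\ge0$ and the initial states are arbitrary.

A common round number can be produced by letting each node set its counter to one more than the largest of its own and its neighbors' counters [17]. The counters then agree after $\Delta$ rounds. Since our initial states are arbitrary, corrupted counters add only $\Delta$ to each start-up time.

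In the *spreading problem*, $u_i$ consists of a maximum value $s_i\in[\bot,\infty]$ and weights $e_{ik}$, $k\in\mathcal N(i)$, from a fixed set of reals. Here $\bot$ is $0$ or $-\infty$. The cost $c_P(u)$ of a walk $P$ from $j$ is obtained by starting with $a=s_j$ and replacing $a$ by $f(a,e_{ik})$ at each step from a node $k$ to a node $i$. We write $\|\cdot\|$ for the maximum norm. Equal infinite entries are at distance zero.

**Assumption 1.** The function $f(a,b)$ is nondecreasing in $a$, and $f(a,b)\ge a$. There are known numbers $0<\Gamma_0\le\Gamma_1\le\cdots$, depending only on $f$, such that every walk with $n$ edges obeys
$$|c_P(u)-c_P(u')|\le\Gamma_n\|u-u'\|. \tag{1}$$

Only the entries used by $P$ matter in (1). Let $x_i(u)$ be the least cost of a walk ending at $i$. Deleting a cycle cannot raise a cost, so
$$\|x(u)-x(u')\|\le\Gamma_{N-1}\|u-u'\|. \tag{2}$$
Further,
$$x_i=\min\Big\{s_i,\ \min_{k\in\mathcal N(i)}f(x_k,e_{ik})\Big\}, \tag{3}$$
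so under the assumptions of [1], $x(u)$ is the stationary point studied there. If $f$ has Lipschitz constants $L_1$ in $b$ and $L_2\ge1$ in $a$, as in [1], one may take $\Gamma_n=L_2^n+L_1\sum_{l<n}L_2^l$.

For distances, $f(a,b)=a+b$ and $\Gamma_n=n+1$. In *logarithmic units* the same problem has
$$f(a,b)=\log(\exp a+\exp b),\qquad \bot=-\infty,\qquad \Gamma_n=1. \tag{4}$$
An error of $\epsilon$ then means a factor of $\exp\epsilon$.

**Definition 1.** The *depth* $h_i(u)$ is the fewest edges in a least cost walk to $i$, and $H(u)=\max_i h_i(u)$. Let $u^j$ be $u$ with $s_j$ replaced by $\bot$. The *influence radius* $\rho_i(u)$ is the largest $\operatorname{dist}(i,j)$ with $x_i(u^j)<x_i(u)$, or zero if there is no such $j$.

Thus $\rho_i\le\Delta$ and $H\le N-1$, and $H$ is less than the effective diameter of [1]. For distances, $\rho_i$ is the hop radius of the set of nodes closer to $i$ than its nearest source.

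### B. The block of [1] in feedback

The block of [1] evaluates the right side of (3) at the current estimates to get a candidate $\tilde x_i$. It accepts the candidate if its estimate $\hat x_i$ is at least a threshold $M$, or if $|\tilde x_i-\hat x_i|$ is at most the dead zone $D$. Otherwise it raises $\hat x_i$.

Weak feedback can destabilize this rule. Give all nodes the same estimate $\hat x$ and feed back $s_i=\theta\hat x_i$, with $0<\theta<1$. The static loop contracts to zero, and the candidate is $\theta\hat x$. Suppose $\theta(1-\theta)M>D$. An estimate in $[\theta M,M)$ is then raised, and an estimate of at least $M$ moves to at least $\theta M$. An estimate starting at $\theta M$ or more thus never approaches zero.

### C. The governor

A *program* is a time-invariant block with a prescribed starting state, which may depend on the local input. Run it from that state with a frozen input $u$. Let $\tau(u)$ be the number of steps after which no state changes, and $\Phi(u)$ the final output. We call $\Phi$ its *static map*. Programs may consist of $G$-, $C$- and $T$-blocks, side by side or in cascade, provided they settle.

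The governor runs a *level* for each $L=1,2,4,\dots$, created in round $4L$ with arbitrary contents. Level $L$ works in *frames* of $4L$ rounds that begin at multiples of $4L$. It carries one bit per node from frame to frame, defining a set $R$. Write
$$\sigma(S)=\{i:\operatorname{dist}(i,S)=L\}.$$
A frame beginning in round $\beta$ proceeds as follows.

1. Freeze $u(\beta)$ and run the program from its starting state for $L$ steps. Let $b_i$ be the output, and $A$ the set of nodes whose state changed in the last step.
2. By hop counting, each node learns within the first $3L$ rounds whether $\operatorname{dist}(i,A)\le L$. It also learns $\operatorname{dist}(i,R)$, or that this exceeds $3L$. The node is *flagged* if $\operatorname{dist}(i,A)\le L$ or $\operatorname{dist}(i,R)\le3L$.
3. The last $L$ rounds compute
$$R'=\sigma(S),\qquad S=\sigma(R)\cup\{i\in A:\operatorname{dist}(i,R)>3L\}. \tag{5}$$

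In round $\beta+4L$, each node *publishes* $b_i$ and its flag, $R'$ replaces $R$, and the next frame begins. A publication stays in force for $4L$ rounds. Node $i$ outputs the value published by the lowest level at which it is unflagged. If there is none, it keeps its previous output.

### D. The hedged spreading block

The hedged block opens a *record* in every round $\beta$. The record is live for $\beta\le t<\beta+2\lambda(\beta)$, where $\lambda(\beta)$ is the largest power of two dividing $\beta$. At most $1+\log_2t$ records are live at once.

At node $i$ a record holds a sample $\bar u_i$, an eventually constant sequence $z_i^0,z_i^1,\dots$, and a number $\eta_i\in[0,\infty]$. It opens with $\bar u_i=u_i(\beta)$, $z_i^n=\bar s_i$ and $\eta_i=0$. In later rounds, $\tilde z_i^0=\bar s_i$ and
$$\tilde z_i^n(t)=\min\Big\{\bar s_i,\ \min_{k\in\mathcal N(i)}f\big(z_k^{n-1}(t-1),\bar e_{ik}\big)\Big\},\quad n\ge1, \tag{6}$$
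$$z_i^n(t)=\min\{z_i^n(t-1),\ \tilde z_i^n(t)\}. \tag{7}$$
If $\tilde z_i^n(t)>z_i^n(t-1)$ for some $n$, the node raises an *alarm* and sets $\eta_i(t)=\infty$. Otherwise
$$\eta_i(t)=\max\Big\{\|u_i(t)-\bar u_i\|,\ \max_{k\in\mathcal N(i)\cup\{i\}}\eta_k(t-1)\Big\}. \tag{8}$$
The output is
$$y_i(t)=\min\{z_i^n(t)+\Gamma_n\eta_i(t)\}, \tag{9}$$
minimized over all $n$ and all live records with $\eta_i(t)<\infty$. Each record thus runs classical Bellman-Ford on an old input, and its answer is raised by the largest change reported since.

Suppose $\Gamma_n$ is constant and $f(a,b)>a$ for $a<\infty$, as in (4). Then the superscripts can be dropped from (6)–(9), and a record broadcasts only two numbers. All results below hold for this *scalar version* too.

## III. Stability of Feedback Compositions

A node that sees no activity within $L$ hops cannot tell whether the program has settled or is still running farther away. We show that this ambiguity causes only boundedly many errors, in three steps.

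(a) A disagreement among the flags of a level leaves $R$ nonempty.

(b) A nonempty $R$ persists and spreads until the level is flagged everywhere, permanently.

(c) No level longer than the diameter can sustain a nonempty $R$.

**Definition 2.** A frame is *regular* if it is executed from its beginning with $R=\sigma(S_0)$ for some set $S_0$. It is *split* if it flags some nodes but not all.

By (5), every frame whose predecessor began after $t_0$ is regular, as is every successor of a regular frame. The first lemma gives (b).

**Lemma 1.** In a regular frame, $R'$ contains every node whose distance to $R$ is $0$ or $2L$. Hence if $R\ne\emptyset$, the radius $r=\max_i\operatorname{dist}(i,R)$ and its next value $r'$ obey
$$r'\le r,\qquad r'\le\max\{2L,\ r-2L\}. \tag{10}$$

*Proof.* Let $i\in R$. Every node of $S$ is at least $L$ hops from $R$, and so from $i$. Choose $j\in S_0$ with $\operatorname{dist}(i,j)=L$. Since $R=\sigma(S_0)$, no node of $R$ is closer than $L$ to $j$. Thus $j\in\sigma(R)\subseteq S$, and $i\in R'$.

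Now let $\operatorname{dist}(i,R)=2L$. By the triangle inequality, both sets forming $S$ are at least $L$ hops from $i$. The midpoint of a shortest path from $i$ to $R$ lies in $\sigma(R)$. Again $i\in R'$.

Finally, a node at distance $d\ge2L$ from $R$ is $d-2L$ hops from a node at distance exactly $2L$. This gives (10). ∎

The next lemma bounds the total duration of disagreement at one level.

**Lemma 2.** If $L\ge\Delta$, no regular frame is split. If $L<\Delta$, publications of split regular frames are in force for fewer than $4\Delta$ rounds in total, whatever the input.

*Proof.* If $L\ge\Delta$, all nodes are flagged when $A\cup R\ne\emptyset$, and none otherwise. So let $L<\Delta$.

In a split frame with $R=\emptyset$, we have $S=A\ne\emptyset$, and some node is more than $L$ hops from $A$. A shortest path from it to $A$ meets $\sigma(A)$, so $R'\ne\emptyset$. By Lemma 1 there is at most one such frame.

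A split frame with $R\ne\emptyset$ has $3L<r\le\Delta$. By (10), the $k$-th such frame has $3L<\Delta-2L(k-1)$. Hence $4L(k+1)<2\Delta+2L<4\Delta$. If there is no such frame, the total is at most $4L<4\Delta$. ∎

Set $Q=4\Delta\lceil\log_2\Delta\rceil$.

**Theorem 1.** Let the integer $m$ satisfy $m\ge\Delta$ and $m\ge\tau(u(t))$ for all $t$. From any initial state, there is a set of at most $Q$ *exceptional* rounds such that in every other round $t\ge t_0+24m$ the governor outputs
$$y(t)=\Phi\big(u(t-d(t))\big),\qquad 0<d(t)<16m. \tag{11}$$
The delay $d(t)$ is the same at all nodes. In an exceptional round $t\ge t_0+24m$, each $y_i(t)$ comes from a possibly unfinished run of the program on one of the last $16m$ inputs.

*Proof.* Let $L^*$ be the least power of two exceeding $m$, so $L^*\le2m$. Level $L$ begins a frame in $(t_0,t_0+4L]$. The following frame is regular and publishes by $t_0+12L$. From round $t_0+24m$ on, all publications in force at levels $L\le L^*$ therefore come from regular frames. Their samples are fewer than $8L\le16m$ rounds old.

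In a regular frame of level $L^*$, we have $R=\emptyset$ because $L^*>\Delta$, and $A=\emptyset$ because $L^*>\tau(u(\beta))$. No node is flagged, so every node uses a level $L\le L^*$. This proves the last assertion.

Call a round exceptional if a publication in force at one of these levels comes from a split frame. There are $\lceil\log_2\Delta\rceil$ levels with $L<\Delta$, so Lemma 2 bounds the number of such rounds by $Q$. In any other round all nodes select the same level. Its frame flagged nobody, so $A=\emptyset$ and the program had settled. This is (11). ∎

The governor does not know $m$, and the bound $Q$ covers the whole infinite run, however the input varies.

We now close the loop. Let $U$ be a set of inputs with any metric, and let $\Psi$ be any map from output vectors into $U$. Put
$$u(t)=\Psi(y(t-1)),\qquad F=\Psi\circ\Phi. \tag{12}$$

**Theorem 2.** Suppose $\tau$ is bounded on $U$, and let $u^*\in U$. The governed loop (12) obeys $u(t)\to u^*$ from every initial time and state if and only if $F^n(u)\to u^*$ for every $u\in U$.

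*Proof.* Choose $m$ to bound $\Delta$ and $\tau$. Suppose the static iteration converges. Fix a run, and take $t_1\ge t_0+24m$ later than its exceptional rounds. For $t>t_1$, (11) gives $u(t)=F(u(t'))$ with $0<t-t'\le16m$. Repeating this,
$$u(t)=F^n(u(t'')),\qquad t_1-16m<t''\le t_1,\qquad n\ge\frac{t-t_1}{16m}.$$
There are finitely many possible $t''$, so $u(t)\to u^*$.

Conversely, fix $u\in U$. At a positive multiple of $4L^*$, begin a frame at every level $L\le L^*$ with $R=\sigma(\{j\})$, where $j$ is an end of a diameter. For $L<\Delta$ this set is nonempty. Apply the constant input $u$. By (10), every level with $L<\Delta$ is eventually flagged everywhere, and remains so under any later input. From some round $t_0$ on, (11) therefore holds without exception.

Use the state at $t_0$ as the initial state of (12). Then $u(t)=F^{n(t)}(u)$, where $n(t)=0$ for $t\le t_0$ and $n(t)=1+n(t-1-d(t-1))$ afterwards. The delays are bounded, so $n(t)\to\infty$. By the recursion, every $n\ge1$ is attained at some time $t_n\ge t_0+n$. Hence $F^n(u)=u(t_n)\to u^*$. ∎

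With the discrete metric, Theorem 2 characterizes self-stabilization of the loop in finite time. It does not bound the outputs in exceptional rounds. For spreading blocks, the next section does.

## IV. Speed and Robustness under Perturbations

Two lemmas, proved in the appendix, describe the hedged block. The first concerns records untouched by the initial state.

**Lemma 3.** A record opened in round $\beta>t_0$ never raises an alarm. Its entry $z_i^n(t)$ is the least cost under $u(\beta)$ of a walk to $i$ with at most $\min\{n,t-\beta\}$ edges. In the scalar version the limit is $t-\beta$ edges.

The second shows that old records are harmless even if their contents are arbitrary.

**Lemma 4.** Let $\rho\ge0$ be an integer and $t_1=t-\rho>t_0$. Suppose that

(i) $x_i(u(t'))\ge\xi$ for $t_1\le t'\le t$, and

(ii) $x_i(u(t_1)^j)\ge\xi$ whenever $\operatorname{dist}(i,j)>\rho$.

Then $y_i(t)\ge\xi$.

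**Theorem 3.** Under Assumption 1, suppose $\|u(t)-u\|\le\epsilon$ for all $t>t_0$. Evaluate $x_i$, $h_i$ and $\rho_i$ at $u$. From any initial state, the hedged block obeys
$$y_i(t)\le x_i+3\Gamma_{h_i}\epsilon,\qquad t>t_0+4h_i, \tag{13}$$
$$y_i(t)\ge x_i-\Gamma_{N-1}\epsilon,\qquad t>t_0+\rho_i. \tag{14}$$
For an arbitrary input sequence it obeys
$$y_i(t)\ge\min_{t-\Delta\le t'\le t}x_i(u(t')),\qquad t>t_0+\Delta. \tag{15}$$

*Proof.* If $h_i=0$, take the record opened at $t$. Otherwise let $L<2h_i$ be the least power of two with $L\ge h_i$, and take the record opened at the multiple $\beta$ of $L$ with $L\le t-\beta<2L$. It is live because $\lambda(\beta)\ge L$, and $\beta>t_0$. Lemma 3 and (1) give $z_i^{h_i}\le x_i+\Gamma_{h_i}\epsilon$. There is no alarm, so (8) gives $\eta_i\le2\epsilon$. This proves (13).

For (14), apply Lemma 4 with $\rho=\rho_i$ and $\xi=x_i-\Gamma_{N-1}\epsilon$. Condition (i) follows from (2). So does (ii), because $x_i(u^j)=x_i$ when $\operatorname{dist}(i,j)>\rho_i$ and $\|u(t_1)^j-u^j\|\le\epsilon$. For (15), take $\rho=\Delta$, which makes (ii) vacuous. ∎

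Without perturbations, node $i$ is thus exact for $t>t_0+\max\{4h_i,\rho_i\}$, however short the edges or large the rest of the network.

*The time in (14) is optimal at every node of every network.* Consider any block whose output converges to $x$ under constant inputs, even one using identifiers. If $\rho_i>0$, let $j$ attain it. Apply $u^j$ until $y_i$ would remain below $x_i(u)$, and call that time $t_0$. Then apply $u$. The change reaches $i$ no earlier than round $t_0+\rho_i+1$, so $y_i(t_0+\rho_i)$ is still an underestimate.

The *combined block* outputs the smaller of two values: that of the hedged block, and that of the governor running the program that iterates (3) from the starting values $s_i$.

**Theorem 4.** Under Assumption 1, let the integer $m$ bound $\Delta$ and every $H(u(t))$; the choice $m=N-1$ always works. The combined block obeys (13) under the hypotheses of Theorem 3. Further, for $t\ge t_0+24m$,
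$$\min_{t-16m\le t'\le t}x_i(u(t'))\ \le\ y_i(t)\ \le\ \max_{t-16m\le t'\le t}x_i(u(t')) \tag{16}$$
for all $i$, except that the upper bound may fail in at most $Q$ rounds.

*Proof.* After $n$ steps the program holds the least cost of a walk with at most $n$ edges. It therefore settles at $x(u)$ in $H(u)$ steps, and unfinished runs never underestimate. Theorem 1 and (15) give (16). Taking a minimum preserves (13). ∎

Under the perturbations considered in [1], each $x_i(u(t'))$ lies between the stationary values of the graphs with all weights decreased and increased by $\epsilon$. By the Lipschitz conditions and [1, Lemma 13], (16) then gives the ultimate bound of [1, Theorem 3], with no knowledge of $\epsilon$ or of any diameter.

## V. The Price of Speed

This section and the next concern distance estimation in the logarithmic units (4). By (2), the static map has gain one on every graph. We show that the factor three in (13) cannot be reduced.

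**Definition 3.** A block has *uniform gain* $g$ if, for every graph, $u$ and $\epsilon>0$, there is a $T$ with the following property: from any initial time and state, inputs within $\epsilon$ of $u$ yield $\|y(t)-x(u)\|\le g\epsilon$ for $t>t_0+T$. It has *ultimate gain* $g$ if they yield $\limsup_t\|y(t)-x(u)\|\le g\epsilon$.

**Definition 4.** A block is *fast* if, for every real $s$ and $\alpha>0$, there is a $T\ge1$ such that on the triangle with all $s_i=s$ and equal edges, $y_i(t)\ge s-\alpha$ for $t\ge t_0+T$. This must hold for every edge length, initial time and initial state.

A block is *forgetful* if, for every graph and constant input, there is a $T_f$, independent of $t_0$, such that its state at $t_0+T_f$ does not depend on its state at $t_0$.

Being fast asks only that the rising value problem be absent on three nodes. ABF and the block of [1] are forgetful.

**Lemma 5.** Consider a fast block, $\epsilon>0$ and $g<3$. There are a ring, an integer $T$, an input $u$, and inputs $u',u''$ within $\epsilon$ of $u$ such that:

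(i) under $u'$, if all nodes have the same state, they continue to do so;

(ii) if all nodes have the same state at $t_1$ and $u''$ is applied for the next $T$ rounds, then $\|y(t_1+T)-x(u)\|>g\epsilon$.

*Proof.* Put $\alpha=(3-g)\epsilon/3$ and take $T$ from Definition 4 with $s=2\epsilon$. Use a ring of $2T+1$ nodes with equal, unperturbed edges. On both the ring and the triangle, let every node number its clockwise edge first. The maximum values are:

| Input | Node $0$ | Every other node |
|---|---|---|
| $u$ | $-\epsilon$ | $\epsilon$ |
| $u'$ | $0$ | $0$ |
| $u''$ | $0$ | $2\epsilon$ |

Symmetry gives (i). Let $i$ be $T$ hops from node $0$, and make the edges so short that $x_i(u)\le-\epsilon+\alpha$. This is possible because $T$ does not depend on their length.

Start the triangle at $t_1$ in the common state of the ring nodes, with the same edge length and all maximum values $2\epsilon$. By induction on $n$, every ring node at least $n$ hops from node $0$ has the triangle's common state at time $t_1+n$. Hence $y_i(t_1+T)\ge2\epsilon-\alpha$. The error is at least $3\epsilon-2\alpha>g\epsilon$. ∎

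**Theorem 5.** For distance estimation in logarithmic units:

(a) No fast block has uniform gain below three.

(b) No fast forgetful block has ultimate gain below three.

(c) The hedged and combined blocks are fast and have uniform gain three. The combined block has ultimate gain one.

*Proof.* Fix $g<3$ and use Lemma 5. For (a), start all nodes in the same state, apply $u'$ for an arbitrarily long time, and then apply $u''$. An error above $g\epsilon$ occurs arbitrarily late.

For (b), note that $T_f$ rounds of $u'$ lead to the state that would be reached from equal initial states. They therefore leave all nodes in the same state. Alternate $T_f$ rounds of $u'$ with $T$ rounds of $u''$. The error exceeds $g\epsilon$ at the end of every period.

Part (c) follows from Theorems 3 and 4 and (2), with $\Gamma_n=1$. ∎

Part (a) also shows that the exceptional rounds of Theorem 1 cannot be eliminated by any wrapper, since that would give a fast block of uniform gain one. Part (b) explains why the governor needs a persistent set $R$.

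## VI. A Small Gain Theorem

Consider $K$ distance blocks on one graph, in logarithmic units, with stacked input $u$ and output $y$. The norm is now the largest of the blocks' maximum norms, each divided by a fixed positive weight. Fix an input $u^*$ and write
$$E(t)=\|u(t)-u^*\|,\qquad Y(t)=\|y(t)-x(u^*)\|.$$

The rest of the system may be nonlinear, nonlocal and time varying, and may drive both maximum values and edge weights.

**Assumption 2.** The interconnection is causal and keeps $E(t)$ finite. For a loop gain $\theta\ge0$, a memory $W\ge1$ and a disturbance bound $w\ge0$,
$$E(t)\le\theta\max_{t-W\le t'<t}Y(t')+w,\qquad t>t_0+W. \tag{17}$$

If the gains between blocks form a nonnegative matrix, suitable weights give (17) for any $\theta$ above its spectral radius.

**Theorem 6.** Let Assumption 2 hold. In (a) and (b), the initial state is arbitrary, $E_0$ is the largest value of $E$ on $(t_0,t_0+2T]$, and $n\ge0$ is any integer.

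(a) Suppose the blocks are hedged and $\theta<1/3$. Let $T=W+\max\{4h_i,\rho_i\}$, maximized over all nodes and blocks at $u^*$. Then
$$Y(t)\le3\Big((3\theta)^nE_0+\frac{w}{1-3\theta}\Big),\qquad t>t_0+(n+1)T.$$

(b) Suppose the blocks are combined and $\theta<1$. Let $T=W+24m$, where $m\le N-1$ bounds $\Delta$ and the depths at $u^*$ and at every $u(t)$. Then
$$Y(t)\le3^{KQ+1}\Big(\theta^nE_0+\frac{w}{1-\theta}\Big),\qquad t>t_0+(n+1)T,$$
and $\limsup_tY(t)\le w/(1-\theta)$.

(c) Take either $\theta=1$ and any block whose output reaches $x$ in finite time under constant inputs, or $\theta>1/3$ and any fast forgetful block. There are a graph, an input $u^*$, an initial state and an interconnection obeying (17) with $w=0$ for which $Y(t)\not\to0$.

*Proof.* Apply Theorem 3 with initial time $t-(T-W)-1$. In case (b), use (13) in this way together with (16) and (2). For $t>t_0+T$ we obtain
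$$Y(t)\le g(t)\max_{t-T+W\le t'\le t}E(t').$$
In case (a), $g(t)=3$. In case (b), $g(t)=3$ in at most $KQ$ rounds and $g(t)=1$ otherwise. Thus $Y\le3E_0$ on $(t_0+T,t_0+2T]$, and afterwards (17) gives
$$Y(t)\le g(t)\Big(\theta\max_{t-T\le t'<t}Y(t')+w\Big). \tag{18}$$

Put $n(t)=\lceil(t-t_0)/T\rceil-2$. Every $t'$ in (18) has $n(t')\ge n(t)-1$. Induction on $t$ now proves (a) with $n=n(t)$, and hence for every smaller $n$.

For (b), let $q(t)$ count the rounds up to $t$ with $g=3$. The same induction gives
$$Y(t)\le3^{q(t)+1}\Big(\theta^{n(t)}E_0+\frac{w}{1-\theta}\Big).$$
So $Y$ is bounded. As $g(t)=1$ eventually, taking upper limits in (18) completes (b).

For (c), it suffices to find an input signal that obeys (17) along a run with $Y\not\to0$. The interconnection can then emit that signal whenever (17) allows, and $u^*$ otherwise.

For $\theta=1$, take $u^*$ with finite entries and add $c>0$ to all of them. By (4), every $x_i$ increases by $c$. Starting from a settled state gives $E=Y=c$ forever.

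For $\theta>1/3$, use the periodic signal from the proof of Theorem 5(b), with $g=1/\theta$, $u^*=u$ and $W=T_f+T$, where $T$ is that of Lemma 5. Then $E\le\epsilon$, while every window in (17) contains a round with $Y>\epsilon/\theta$. ∎

## VII. Design Choices and Discussion

The hedged block suits applications that need local recovery. For loop gains below $1/3$, its constants do not involve the network size, and its rate depends only on $\theta$, $W$, the depths and the influence radii. The combined block tolerates every loop gain below one, but gives up the nodewise recovery time. Its overshoot bound $3^{KQ+1}$ is very large, and we do not claim that it is sharp. In both cases, an interconnection that saturates bounds $E_0$ independently of the initial state.

Both constructions keep $O(\log t)$ copies. A power of two $\bar L$ known to exceed $\Delta$, the settling times and the depths reduces this to $O(\log\bar L)$. One omits the levels above $\bar L$ and limits the life of each record to $2\bar L$ rounds. The proofs are unchanged, so a loose $\bar L$ costs memory but neither time nor accuracy. The capped hedged block is forgetful. It attains the constants $3$ and $1/3$ of Theorems 5(b) and 6(c) on all networks with $H\le\bar L$.

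The results have the following limits.

- They concern inputs and outputs. Internal registers keep cycling after the outputs converge.
- Rounds are synchronous and messages are exact.
- A change of topology is treated as a new initial condition, so persistent link failures are not covered.
- The lower bound of three is proved for logarithmic errors and for deterministic anonymous blocks. It is not claimed for additive edge noise, or for devices with identifiers or randomness.

## VIII. Conclusion

On fixed synchronous networks, the governor reduces the convergence of a memoryless feedback composition with bounded settling time to that of its static iteration. For information spreading, the hedged block replaces a tuned dead zone by an observed input change and removes underestimates in optimal time at every node. For anonymous distance estimation with logarithmic errors, removing the rising value problem costs exactly a factor of three in uniform gain. With persistent memory it costs nothing in ultimate gain or in the admissible loop gain. Extending these results to asynchronous and mobile networks remains open.

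## Appendix

**Proof of Lemma 3.** The description of $z_i^n$ holds at $t=\beta$. Suppose it holds at $t-1$. A walk to $i$ either has no edges or extends a walk to a neighbor. As $f$ is nondecreasing in its first argument, (6) makes $\tilde z_i^n(t)$ the least cost of a walk with at most $\min\{n,t-\beta\}$ edges. This is at most $z_i^n(t-1)$. Hence there is no alarm and $z_i^n(t)=\tilde z_i^n(t)$. The scalar version is the same argument without $n$. ∎

**Proof of Lemma 4.** Fix a record live at $t$ with $\eta=\eta_i(t)<\infty$, and an $n$ with $z_i^n(t)<\infty$. We must show that $z_i^n(t)+\Gamma_n\eta\ge\xi$.

If the record was opened at $\beta\ge t_1$, then Lemma 3 and (i) give $z_i^n(t)\ge x_i(u(\beta))\ge\xi$.

Otherwise the record was updated in every round from $t_1$ to $t$. Let $B$ be the set of nodes within $\rho$ hops of $i$. By (8), $\eta_j(t_1)\le\eta$ for every $j\in B$. So no $j\in B$ raised an alarm at $t_1$, and
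$$\|u_j(t_1)-\bar u_j\|\le\eta,\qquad j\in B. \tag{19}$$

For $j\in B$ and every $l$, the absence of an alarm gives $z_j^l(t_1)=\tilde z_j^l(t_1)$. By (7), $z_j^l(t)=\tilde z_j^l(t')$ for some $t'\in[t_1,t]$. No entry of the record increases at any node, so
$$z_j^l(t)\ge\min\Big\{\bar s_j,\ \min_{k\in\mathcal N(j)}f\big(z_k^{l-1}(t),\bar e_{jk}\big)\Big\},\qquad j\in B, \tag{20}$$
where only $\bar s_j$ appears if $l=0$.

Start at node $i$ with index $n$. Repeatedly move to a minimizing neighbor in (20), lowering the index by one. Stop on leaving $B$, or when $\bar s_j$ attains the minimum. This takes at most $n$ moves. In the scalar version it also terminates, since $z$ strictly decreases with each move.

Let $j$ be the final node and $P$ the reversed walk, from $j$ to $i$. Every edge weight used by $P$ is stored at a node of $B$.

If $j\in B$, monotonicity gives $z_i^n(t)\ge c_P(\bar u)$. Then (1), (19) and (i) yield
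$$z_i^n(t)+\Gamma_n\eta\ \ge\ c_P(u(t_1))\ \ge\ x_i(u(t_1))\ \ge\ \xi.$$

If $j\notin B$, its entry is at least $\bot$, so $z_i^n(t)\ge c_P(\bar u^j)$. Then (1), (19) and (ii) yield
$$z_i^n(t)+\Gamma_n\eta\ \ge\ c_P(u(t_1)^j)\ \ge\ x_i(u(t_1)^j)\ \ge\ \xi.$$

In the scalar version $\Gamma_n$ is constant, so the length of $P$ is immaterial. ∎
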